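\documentclass{amsart}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hn}{\mathbb{H}_n}
\newcommand{\wP}{\widetilde{\mathbb{P}}}
\newcommand{\wE}{\widetilde{\mathbb{E}}}
\newcommand{\lP}{\mathbf{P}}
\newcommand{\lE}{\mathbf{E}}
\newcommand{\lR}{\mathbf{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\law}{\xrightarrow{\mathcal{L}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title[Hidden Markovian switching with coalescing volatilities]
{Efficient inference for ergodic diffusion with hidden Markovian switching and coalescing volatilities}
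\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 62M05, 62F12, 60J60; Secondary 60G35}
\keywords{Hidden Markov chain, high-frequency sampling, local asymptotic normality, quasi-likelihood, switching diffusion, uniform inference}

\begin{document}

\begin{abstract}
We study a one-dimensional diffusion whose parameters switch with an unobserved finite Markov chain, sampled $n$ times with step $h$, where $nh\to\infty$ and $nh^2\to0$. The coefficients are smooth, the drift is dissipative, and the diffusion coefficient is bounded, elliptic and uniformly increasing in a scalar parameter. The volatilities of the regimes are assumed to be neither separated nor known to coincide. We prove local asymptotic normality whenever the volatility gaps, divided by $\sqrt h$, have finite or infinite limits. The information is that of a continuous-time model with a second observation channel, which the continuous path does not contain. It equals the information with observed regimes if and only if all these limits are infinite. At a finite nonzero limit, the orthogonality of drift and diffusion parameters can fail. If the regimes are distinct, the drift family satisfies a linear independence condition, and $nh/\log n\to\infty$, then one explicit quasi-likelihood estimator of the drift, diffusion and generator parameters is efficient in all these cases. Its Studentization is asymptotically standard normal, locally uniformly in the parameter.
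\end{abstract}

\maketitle

\section{Introduction}

This paper concerns parameter estimation for a switching diffusion whose regime cannot be seen. Regime-switching models were brought into economics by Hamilton \cite{Ham} and into movement ecology by Blackwell \cite{Bla}, and in both fields one often records only a price or a position. We consider
\begin{equation}\label{eq:model}
 dX_t=b(X_t,\alpha_{Z_t})\,dt+\sigma(X_t,\gamma_{Z_t})\,dw_t,
\end{equation}
where $Z$ is a finite Markov chain with unknown generator $Q$. The data are $X_{t_0},\dots,X_{t_n}$, with $t_j=jh$, $h=h_n$ and
\begin{equation}\label{eq:design}
 T:=nh\to\infty,\qquad nh^2\to0 .
\end{equation}

Cheng and Masuda \cite{CM} studied this design when $Z$ is observed on the same grid. They proved asymptotic normality of a Gaussian quasi-likelihood estimator, at rate $\sqrt T$ for the $\alpha_i$ and $\sqrt n$ for the $\gamma_i$, and gave a consistent estimator of $Q$. They noted that their result yields tests of whether two regimes share a parameter. We ask what remains of this theory, and of these tests, when $Z$ is hidden.

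For a hidden chain, likelihood theory is available at a fixed sampling step \cite{BRR,DMR} and under continuous observation in white noise \cite{Chi}. Between these settings lies a discontinuity, emphasized in \cite{KLS}. If two regimes have different volatilities, however close, the quadratic variation of $X$ tells them apart without error. If the volatilities are equal, the regimes have to be filtered from the drift. The hypothesis $\gamma_1=\gamma_2$ sits exactly at this discontinuity.

The closest earlier work is that of Cheng \cite{Che}, who proved local asymptotic normality (LAN) and lower bounds under \eqref{eq:design} with hidden regimes. There the regimes are divided into fixed groups. Throughout a neighborhood of the true parameter, the members of a group have one common covariance, and different groups are uniformly separated. The information is then block diagonal, and none is lost about the diffusion parameters. When every regime has its own $\gamma_i$, as in \cite{CM}, this condition excludes the points where $\gamma_i=\gamma_k$ and the sequences approaching them. The construction of an efficient estimator is not among the main results of \cite{Che}.

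We remove the grouping condition for \eqref{eq:model} and construct an efficient estimator. A sojourn of $Z$ contains about $1/h$ observations, which determine a volatility to within $\sqrt h$. This is the scale on which the discontinuity is resolved. Under the regularity conditions of Assumption \ref{ass:reg}, we obtain the following.
\begin{enumerate}
\item LAN holds along every sequence that converges to an interior parameter and for which the ratios $(\gamma_i-\gamma_k)/\sqrt h$ converge in $[-\infty,\infty]$ (Theorem \ref{thm:LAN}). In the limit the fluctuations of the squared increments become a second noisy observation of $Z$.
\item The information equals that with observed regimes exactly when all these ratios diverge. Otherwise information is lost even about the diffusion parameters (Theorem \ref{thm:info}). At a finite nonzero ratio, the orthogonality of drift and diffusion parameters known from \cite{Kes,Gob,CM,Che} can fail (Proposition \ref{prop:OU}).
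\item Suppose also that the regimes are distinct, Assumption \ref{ass:id} holds, and $T/\log n\to\infty$. Then the information is nonsingular, and the global maximizer of an explicit quasi-likelihood attains the bound with no knowledge of the ratios (Theorem \ref{thm:AN}). The resulting confidence sets and equality tests are valid locally uniformly (Corollary \ref{cor:unif}).
\end{enumerate}
In other respects our model is narrower than that of \cite{Che}, which allows multidimensional positions and position-dependent rates. Unlike \cite{CM}, we assume that $\sigma$ is bounded and that the regimes share the functional forms $b$ and $\sigma$.

Several tools are borrowed. Deriving LAN from a richer experiment, in which the chain is revealed at sparse times, is in the spirit of \cite{LY,BR}. Projective contraction of filters is used as in \cite{AZ}. Contraction in elapsed time and a total variation approximation of the grid law also appear in \cite{Che}. We pass to the limit in conditional expectations by the change of measure idea of \cite{Gog}, and we localize the estimator by the method of \cite{IH}.

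Section \ref{sec:setup} states the assumptions. Section \ref{sec:ql} defines the estimator and the limit model and gives the main results. Section \ref{sec:info} describes the information matrix. The proofs are collected in Section \ref{sec:proofs}.

\section{Model setup}\label{sec:setup}

The ingredients of \eqref{eq:model} are the following.
\begin{itemize}
\item $Z$ is a Markov chain on $S=\{1,\dots,N\}$, $N\ge2$, and $w$ is an independent Wiener process. The off-diagonal entries $q=(q_{ik})_{i\ne k}$ of $Q$ lie in $[q_-,q_+]$, where $0<q_-<q_+$.
\item Each $\alpha_i$ lies in a compact box $\mathbb A\subset\R^p$, and each $\gamma_i$ in a compact interval $\Gamma$. Both have nonempty interior.
\item $X_0=x_0$ is fixed, and $Z_0$ has an arbitrary law that does not depend on the parameter.
\end{itemize}
Thus $\theta=(\alpha,\gamma,q)$ ranges over a box $\Theta\subset\R^d$, with $d=Np+N^2$. Let $\Theta^\circ$ be the set of interior points at which the pairs $(\alpha_i,\gamma_i)$, $i\in S$, are distinct. We write $\mathbb P^n_\theta$ for the law of $(X_{t_j})_{j\le n}$. The letters $C$ and $c$ denote positive constants that may change from line to line.

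\begin{assumption}\label{ass:reg}
The functions $b$ and $\sigma$ are smooth, and the following hold.
\begin{enumerate}
\item $\sigma$ and each of its derivatives are bounded on $\R\times\Gamma$, $\inf\sigma>0$, and $\inf\partial_\gamma\sigma>0$.
\item On $\R\times\mathbb A$, the function $b$ and its derivatives of order at most two are bounded by $C(1+|x|)$, and $x\,b(x,a)\le C-cx^2$.
\end{enumerate}
\end{assumption}

The process $(X,Z)$ then has an invariant law $\nu_\theta$ with all moments finite. Its transition probabilities are all equivalent to Lebesgue measure times counting measure. Hence $\nu_\theta$ is the only invariant law, also for every skeleton chain.

The next assumption is not needed for LAN. It is an analogue of the strong identifiability conditions used for finite mixtures \cite{Chen}.

\begin{assumption}\label{ass:id}
For $\gamma\in\Gamma$ put $e_a(x)=\exp\int_0^x b(z,a)\sigma(z,\gamma)^{-2}dz$. For every $\gamma$ and every finite set $F\subset\mathbb A$, the functions $e_a$ and the components of $\partial_ae_a$, $a\in F$, are linearly independent on $\R$.
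\end{assumption}

This holds if $p=1$ and $b=b_0+ab_1$ with $b_1\not\equiv0$. Indeed, $\int_0^xb_1\sigma^{-2}$ ranges over an interval, and the functions $e^{as}$, $se^{as}$, $a\in F$, are independent on any interval. It also holds for $b=a^{(1)}-a^{(2)}x$, since the functions in question then have pairwise different orders of growth as $x\to\infty$.

\section{Quasi-likelihood inference}\label{sec:ql}

Let $\phi(\cdot\,;\mu,s^2)$ be the normal density, and put
\begin{gather*}
 \beta=\frac b\sigma-\frac12\partial_x\sigma,\qquad
 \psi=\sqrt2\,\frac{\partial_\gamma\sigma}{\sigma},\\
 \varepsilon_i(x,y)=\frac1{\sqrt h}\Big\{\int_x^y\frac{dz}{\sigma(z,\gamma_i)}-h\beta(x,\alpha_i,\gamma_i)\Big\}.
\end{gather*}
Define an $N\times N$ matrix $f_\theta(x,y)$ by
\begin{align}
 f_{ii}(x,y)&=(1+hq_{ii})\,\frac{\phi(\varepsilon_i(x,y);0,1)}{\sqrt h\,\sigma(y,\gamma_i)},\label{eq:fii}\\
 f_{ik}(x,y)&=hq_{ik}\int_0^1\phi\big(y;x,h\{r\sigma^2(x,\gamma_i)+(1-r)\sigma^2(x,\gamma_k)\}\big)\,dr,\quad i\ne k.\label{eq:fik}
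\end{align}
Formula \eqref{eq:fii} is the Gaussian approximation after the Lamperti transform, and \eqref{eq:fik} averages over the time of the switch. The quasi-log-likelihood is
\[
 \Hn(\theta)=\log\Big\{N^{-1}\mathbf 1^\top f_\theta(X_{t_0},X_{t_1})\cdots f_\theta(X_{t_{n-1}},X_{t_n})\mathbf 1\Big\},
\]
which is evaluated by one forward recursion. Let $\hat\theta_n$ be a measurable maximizer of $\Hn$ over $\Theta$. Since $\Hn$ is invariant under relabeling of the regimes, we compare $\hat\theta_n$ with the true value in the labeling that brings the two closest. Let $D_n$ be the diagonal matrix with entries $\sqrt n$ in the $\gamma$-coordinates and $\sqrt T$ in the others.

We let the true value depend on $n$ in the following way.

\begin{definition}
A sequence $\theta_n\to\theta$ has \emph{profile} $(g,u)$, where $g$ maps $S$ to a finite set of labels and $u\in\R^N$, if there are sequences $\bar\gamma_{\lambda,n}\to\bar\gamma_\lambda$ in $\Gamma$, one for each label $\lambda$, such that
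\[
 \frac{\gamma_{i,n}-\bar\gamma_{g(i),n}}{\sqrt h}\to u_i\quad(i\in S),\qquad
 \frac{|\bar\gamma_{\lambda,n}-\bar\gamma_{\lambda',n}|}{\sqrt h}\to\infty\quad(\lambda\ne\lambda').
\]
The level sets of $g$ are called \emph{clusters}.
\end{definition}

Every sequence in $\Theta$ has a subsequence with a profile. To find it, make all the ratios $(\gamma_{i,n}-\gamma_{k,n})/\sqrt h$ converge in $[-\infty,\infty]$, and group the regimes for which the limit is finite. For a constant sequence, the clusters are the level sets of $i\mapsto\gamma_i$ and we may take $u=0$.

The \emph{limit model} consists of the solution $(X,Z)$ of \eqref{eq:model} at $\theta$, together with
\begin{equation}\label{eq:Y}
 dY_t=u_{Z_t}\,\psi(X_t,\gamma_{Z_t})\,dt+dw'_t,\qquad Y_0=0,
\end{equation}
where $w'$ is a Wiener process independent of $(X,Z)$. Its observations are
\[
 \cO_t=\sigma\big(X_s,\,Y_s,\,g(Z_s):s\le t\big).
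\]
We write $\lP$ and $\lE$ for this model, with the initial condition as a subscript. Let $K_{ik}(t)$ count the jumps of $Z$ from $i$ to $k$. The complete score $M_t\in\R^d$ has components
\begin{gather*}
 M^{\alpha_i}_t=\int_0^tI_{\{Z_s=i\}}\frac{\partial_ab(X_s,\alpha_i)}{\sigma(X_s,\gamma_i)}\,dw_s,\qquad
 M^{\gamma_i}_t=\int_0^tI_{\{Z_s=i\}}\psi(X_s,\gamma_i)\,dw'_s,\\
 M^{q_{ik}}_t=\frac{K_{ik}(t)}{q_{ik}}-\int_0^tI_{\{Z_s=i\}}\,ds.
\end{gather*}
With $v^{\otimes2}=vv^\top$ and $m$ running through the integers, put
\begin{equation}\label{eq:I}
 \cI=\cI(\theta,g,u)=\lim_{m\to\infty}\frac1m\,\lE_{\nu_\theta}\Big[\lE_{\nu_\theta}[M_m\mid\cO_m]^{\otimes2}\Big].
\end{equation}
This is the Fisher information per unit time of the limit model for $(\alpha,u,q)$.

\begin{theorem}\label{thm:LAN}
Suppose \eqref{eq:design} and Assumption \ref{ass:reg}. Let $\theta_n$ converge to an interior point $\theta$ with profile $(g,u)$. Then the limit \eqref{eq:I} exists. Under $\mathbb P^n_{\theta_n}$,
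\[
 \Delta_n:=D_n^{-1}\partial_\theta\Hn(\theta_n)\law N(0,\cI),
\]
and for every bounded sequence $v_n\in\R^d$,
\begin{equation}\label{eq:LAN}
 \log\frac{d\mathbb P^n_{\theta_n+D_n^{-1}v_n}}{d\mathbb P^n_{\theta_n}}
 =v_n^\top\Delta_n-\frac12v_n^\top\cI v_n+o_p(1).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:AN}
In the setting of Theorem \ref{thm:LAN}, suppose also that Assumption \ref{ass:id} holds, $\theta\in\Theta^\circ$, and $T/\log n\to\infty$. Then $\cI$ is positive definite and, under $\mathbb P^n_{\theta_n}$,
\[
 D_n(\hat\theta_n-\theta_n)=\cI^{-1}\Delta_n+o_p(1)\law N(0,\cI^{-1}).
\]
\end{theorem}

Thus $\hat\theta_n$ is regular and attains the convolution bound for the exact experiment \cite[Chapter 8]{vdV}, whatever the profile. The profile is not needed for inference either. With $\mathbf e_1,\dots,\mathbf e_d$ the standard basis and $H(v)=\Hn(\hat\theta_n+D_n^{-1}v)$, define
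\[
 (\hat\cI_n)_{kl}=H(\mathbf e_k)+H(\mathbf e_l)-H(\mathbf e_k+\mathbf e_l)-H(0).
\]
If this matrix is undefined or not positive definite, we replace it by $I_d$.

\begin{corollary}\label{cor:unif}
Suppose \eqref{eq:design}, $T/\log n\to\infty$, and Assumptions \ref{ass:reg} and \ref{ass:id}. Let $\mathcal K\subset\Theta^\circ$ be compact. Then, uniformly in $\theta\in\mathcal K$,
\[
 \hat\cI_n^{1/2}D_n(\hat\theta_n-\theta)\law N(0,I_d),\qquad
 2\{\Hn(\hat\theta_n)-\Hn(\theta)\}\law\chi^2_d .
\]
For $\Theta_0=\{\gamma_1=\dots=\gamma_N\}$, the statistic $2(\max_\Theta\Hn-\max_{\Theta_0}\Hn)$ converges to $\chi^2_{N-1}$, uniformly on $\mathcal K\cap\Theta_0$. For $\Theta_0=\{\alpha_1=\dots=\alpha_N\}$, the same holds with limit $\chi^2_{(N-1)p}$.
\end{corollary}

\section{Structure of the information $\cI$}\label{sec:info}

Let $\cI_c=\lE_{\nu_\theta}[M_1^{\otimes2}]$. This matrix is block diagonal, with blocks
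\[
 \int\frac{(\partial_ab(x,\alpha_i))^{\otimes2}}{\sigma^2(x,\gamma_i)}\,\nu_\theta(dx,i),\qquad
 \int\psi^2(x,\gamma_i)\,\nu_\theta(dx,i),\qquad
 \frac{\nu_\theta(\R,i)}{q_{ik}} .
\]
The first two are the quantities $G_{1,i}$ and $G_{2,i}$ that \cite{CM} obtained for observed regimes. Clearly $\cI\le\cI_c$ as quadratic forms.

\begin{theorem}\label{thm:info}
In the setting of Theorem \ref{thm:LAN}, the following hold.
\begin{enumerate}
\item $\cI_{\gamma_i\gamma_i}=(\cI_c)_{\gamma_i\gamma_i}$ if and only if regime $i$ is alone in its cluster. Moreover, $\cI=\cI_c$ if and only if $|\gamma_{i,n}-\gamma_{k,n}|/\sqrt h\to\infty$ for all $i\ne k$.
\item If $u=0$, then the $\gamma$-coordinates are orthogonal to the others under $\cI$, and
\[
 \cI_{\gamma_i\gamma_k}=\lE\big[\psi(X_0,\gamma_i)\psi(X_0,\gamma_k)\,\Pi_i\Pi_k\big],
\]
where $(X,Z)$ is stationary on $\R$ and $\Pi_i=\lP(Z_0=i\mid X_s,g(Z_s):s\in\R)$.
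\end{enumerate}
\end{theorem}

Summing the last formula over $i$ and $k$ in one cluster shows that, for $u=0$, no information is lost about a common change of its volatilities. This agrees with \cite{Che}. The loss concerns the differences between them.

\subsection{An example: Ornstein--Uhlenbeck switching diffusion}

Let $N=2$ and
\[
 dX_t=\big(\alpha^{(1)}_{Z_t}-\alpha^{(2)}_{Z_t}X_t\big)\,dt+\gamma_{Z_t}\,dw_t,
\]
with slopes and volatilities in compact intervals of $(0,\infty)$. Assumptions \ref{ass:reg} and \ref{ass:id} hold. Suppose that at the interior limit point the slopes agree, both volatilities equal $\bar\gamma$, and the intercepts differ by $\delta=\alpha^{(1)}_1-\alpha^{(1)}_2\ne0$. Let $v_\gamma$ have ones in the two volatility coordinates, $v_\alpha$ ones in the two intercept coordinates, and $v_q$ the entries $(q_{12},-q_{21})$ in the generator coordinates. All their other entries are zero.

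\begin{proposition}\label{prop:OU}
If $(\gamma_{1,n}-\gamma_{2,n})/\sqrt h\to u_*\in\R$, then
\[
 v_\gamma^\top\cI v_\alpha=-\frac{2u_*\delta}{\bar\gamma^4}\,V,\qquad
 v_\gamma^\top\cI v_q=-\frac{2u_*(q_{12}+q_{21})}{\bar\gamma^2}\,V,
\]
where $V=\lim_m m^{-1}\lE_{\nu_\theta}\Var\big(\int_0^mI_{\{Z_s=1\}}ds\mid\cO_m\big)>0$.
\end{proposition}

Under the conditions of Theorem \ref{thm:AN}, the estimators $\hat\gamma_n$ and $(\hat\alpha_n,\hat q_n)$ in this example are therefore asymptotically independent when the rescaled gap tends to $0$ or $\pm\infty$, and dependent for every other limit.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminary lemmas}

The matrix $f_\theta$ is the transition density of a Markov chain $(X_j,Z_j)$ on $\R\times S$. We call it the \emph{working chain} and write $\wP_\theta$ for its law. When $Z_0$ is uniform, $\exp\Hn$ is the exact density of its $X$-component.

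We use the rescaled parameter $\vartheta=(\alpha,\gamma/\sqrt h,q)$, so that $D_n(\theta'-\theta)=\sqrt T(\vartheta'-\vartheta)$. The symbol $\partial$ without a subscript means differentiation in $\vartheta$. Put $\kappa=\lceil1/h\rceil$, and cut the steps into consecutive \emph{unit blocks} of $\kappa$ steps. Constants do not depend on $\theta$, $h$ or the initial condition, and $h$ is small.

\begin{lemma}\label{lem:TV}
For every even $r$, both the sampled process and the working chain satisfy $E|X_j|^r\le e^{-ct_j}|x|^r+C$ when $X_0=x$. When both start from $x_0$ and the same law of $Z_0$, their laws over $n$ steps are within $C\sqrt{nh^2}$ in total variation.
\end{lemma}

\begin{proof}
For the sampled process the moment bound follows from It\^o's formula. In the working chain, a step without a switch has increment $\Psi(h\beta+\sqrt h\zeta)$. Here $\zeta$ is standard normal and $\Psi$ is the inverse of $s\mapsto\int_x^{x+s}\sigma^{-1}$, so $\Psi(0)=0$, $c\le\Psi'\le C$ and $|\Psi''|\le C$. A step with a switch has probability $O(h)$ and a centered increment. Since $x\beta\le C-cx^2$, the increment $\xi$ satisfies
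\[
 x\,E\xi\le h(C-cx^2),\qquad E|\xi|^k\le C(h+h^2|x|^k)\quad(k\ge2).
\]
The binomial formula gives $E(x+\xi)^r\le(1-ch)x^r+Ch$, and we iterate.

Let $\mathsf H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. This quantity is subadditive under sums and mixtures of finite measures. Fix a regime. Let $P_t$ be the kernel of the diffusion kept in this regime, and let $k_t$ be the fraction in \eqref{eq:fii} with $h$ replaced by $t\le h$. Since $\int_x^{X_t}\sigma^{-1}=\int_0^t\beta(X_s)ds+w_t$, Girsanov's theorem gives
\begin{equation}\label{eq:H1}
 \mathsf H^2\big(P_t(x,\cdot),k_t(x,\cdot)\big)\le\frac12E\int_0^t(\beta(X_s)-\beta(x))^2ds\le Ct^2(1+|x|)^C .
\end{equation}
The logarithm of $k_t(x,y)/\phi(y;x,t\sigma^2(x))$ is bounded in modulus by
$C\sqrt t\,(1+|x|+|y-x|/\sqrt t)^C$. Using $|\sqrt a-\sqrt{a'}|^2\le\frac14(a+a')\log^2(a/a')$ and \eqref{eq:H1}, we get
\begin{equation}\label{eq:H2}
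 \mathsf H^2\big(P_t(x,\cdot),N(x,t\sigma^2(x))\big)\le Ct(1+|x|)^C .
\end{equation}

Now split one true step according to the number of jumps of $Z$. Two or more jumps have mass $O(h^2)$. No jump has weight $1+hq_{ii}+O(h^2)$, and \eqref{eq:H1} applies. One jump, to $k$ at time $rh$, has weight $hq_{ik}(1+O(h))\,dr$. In that case we apply \eqref{eq:H2} before and after the jump. We then replace $\sigma(X_{rh},\gamma_k)$ by $\sigma(x,\gamma_k)$, at a cost of $CE|X_{rh}-x|^2$ in $\mathsf H^2$. The result is the integrand of \eqref{eq:fik}, with total error $Ch(1+|x|)^C$. Hence the two one-step kernels satisfy $\mathsf H^2\le Ch^2(1+|x|)^C$.

Let $\mathcal A_j$ be the Hellinger affinity of the two laws over $j$ steps. Then $2(\mathcal A_{j-1}-\mathcal A_j)$ is the integral of the one-step $\mathsf H^2$ against the geometric mean of the two laws over $j-1$ steps. We bound the geometric mean by the arithmetic mean and use the moment bound. This gives $1-\mathcal A_n\le Cnh^2$, and the claim follows.
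\end{proof}

\begin{lemma}\label{lem:reg}
Consider at most $t/h$ steps of the working chain from $X_0=x$, where $t\ge1$. Let $\ell$ be the joint density of the $X_j$ and of any fixed subset of the $Z_j$. For $r\ge2$ and $k=1,2$,
\begin{equation}\label{eq:deriv}
 \|\partial^k\ell/\ell\|_{L^r(\wP_\theta)}\le Ct^{k/2}(1+|x|)^C .
\end{equation}
Moreover, the first-order Taylor remainders of $\vartheta\mapsto\ell$ in $L^1$ and of $\vartheta\mapsto\sqrt\ell$ in $L^2$ are at most $Ct(1+|x|)^C|\vartheta'-\vartheta|^2$.
\end{lemma}

\begin{proof}
Let $\xi^{(k)}_j$ be $\partial^kf/f$ evaluated at step $j$. These are martingale differences. Without a switch, $|\partial\varepsilon_i|+|\partial^2\varepsilon_i|\le C\sqrt h(1+|X_{j-1}|+|\varepsilon_i|)$, so
\[
 |\xi^{(k)}_j|\le C\sqrt h\,(1+|X_{j-1}|+|\varepsilon_i|)^C .
\]
A switch has probability $O(h)$, and then $|\xi^{(k)}_j|\le C(1+|X_j-X_{j-1}|^2/h)^C$. So the conditional $r$th moment of $\xi_j^{(k)}$ is at most $Ch(1+|X_{j-1}|)^C$. If all the $Z_j$ are included, then
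\[
 \frac{\partial\ell}\ell=\sum_j\xi^{(1)}_j,\qquad
 \frac{\partial^2\ell}\ell=\Big(\sum_j\xi^{(1)}_j\Big)^{\otimes2}-\sum_j(\xi^{(1)}_j)^{\otimes2}+\sum_j\xi^{(2)}_j .
\]
The inequalities of Rosenthal and Burkholder, with Lemma \ref{lem:TV}, give \eqref{eq:deriv}. Summing out some of the $Z_j$ replaces these ratios by conditional expectations, which preserves the bound. The Taylor bounds follow, because
$\partial^2\sqrt\ell=\sqrt\ell\,\{\frac12\partial^2\ell/\ell-\frac14(\partial\ell/\ell)^{\otimes2}\}$.
\end{proof}

We write $\bS=\sum_j\xi^{(1)}_j$ for the complete score of the working chain. The next lemma says that revealing the regime at one time adds only a bounded amount of information, however close the volatilities are.

\begin{lemma}\label{lem:reveal}
Fix $x$ and a law of $Z_0$, and run the working chain for $n'\le n$ steps. Let $0=n_0<\dots<n_K=n'$, where $n_1,\dots,n_{K-1}$ are multiples of $\kappa$. There is an event $\Omega_n$, determined by $X=(X_j)_{j\le n'}$, whose probability tends to one uniformly in $\theta$, such that
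\[
 \wE\Big[\big|\wE[\bS\mid X,Z_{n_0},\dots,Z_{n_K}]-\wE[\bS\mid X]\big|^2I_{\Omega_n}\Big]\le C(K+1)(1+|x|)^C .
\]
\end{lemma}

\begin{proof}
Call step $j$ good if $|X_{j-1}|\le h^{-1/2}$ and $|X_j-X_{j-1}|\le\sqrt h$. By the fourth moment bound, the first condition holds for all $j$ outside an event of probability $O(nh^2)$. When it holds, the second has conditional probability at least $c$. By Azuma's inequality and a union bound, there is $c_1>0$ such that, with probability tending to one, every complete unit block contains at least $c_1\kappa$ good steps. Let $\Omega_n$ be this event.

For a positive matrix $P$ put $\chi(P)=\min P_{ik}P_{jl}/(P_{jk}P_{il})$. Birkhoff's coefficient $\tau=(1-\sqrt\chi)/(1+\sqrt\chi)$ is submultiplicative \cite[Chapter 3]{Sen}. At a good step, $\sqrt hf_\theta$ has diagonal entries in $[c,C]$ and other entries in $[ch,Ch]$, so $\tau\le1-ch$. On $\Omega_n$, a product of consecutive matrices $f_\theta$ covering $j\ge1$ unit blocks therefore has $\tau\le e^{-cj}$, and hence $1/\chi-1\le Ce^{-cj}$.

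Given $X$, the regimes form an inhomogeneous Markov chain. Its transition matrix $P$ over such a stretch is the above product multiplied on both sides by positive diagonal matrices, so it has the same $\chi$. Summing $P_{ik}P_{jl}\ge\chi P_{jk}P_{il}$ over $l$ gives $P_{ik}\ge\chi P_{jk}$. Consequently, on $\Omega_n$, functions $F$ and $G$ of the regimes before and after the stretch satisfy
\begin{equation}\label{eq:cov}
 |\Cov(F,G)|\le Ce^{-cj}\|F\|_2\|G\|_2 .
\end{equation}
This holds conditionally on $X$ and on any regimes preceding the stretch. For $j=0$ it is the Cauchy--Schwarz inequality.

Take one coordinate of $\bS$ and write it as a sum $\sum_ls_l$ over unit blocks. Let $\mathcal G_{-1}=\sigma(X)$, $\mathcal G_k=\mathcal G_{k-1}\vee\sigma(Z_{n_k})$ and $d_k=\wE[\bS\mid\mathcal G_k]-\wE[\bS\mid\mathcal G_{k-1}]$. Given $\mathcal G_{k-1}$, the variable $d_k$ is a function of $Z_{n_k}$, and
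\[
 \wE[d_k^2\mid\mathcal G_{k-1}]=\sum_l\Cov(d_k,s_l\mid\mathcal G_{k-1}).
\]
Blocks before $n_{k-1}$ contribute zero. For the others we use \eqref{eq:cov}, with $j$ the number of unit blocks between block $l$ and $n_k$. Dividing by the conditional norm of $d_k$ and applying Minkowski's inequality, we get
\[
 \|d_kI_{\Omega_n}\|_2\le C\sup_l\|s_l\|_2\le C(1+|x|)^C .
\]
The variables $d_kI_{\Omega_n}$ are orthogonal, which proves the lemma.
\end{proof}

We now show that, on a bounded time interval, the sample carries exactly the information of the limit model.

\begin{lemma}\label{lem:window}
Let $h\to0$, let $\theta_n\to\theta\in\Theta$ have profile $(g,u)$, and let $x_n\to x$. Fix an integer $m\ge1$ and a law of $Z_0$. On a probability space with measure $\lR$, one can define chains $(X^n_j,Z^n_j)_{j\le m\kappa}$, a process $(X,Y,Z)$ on $[0,m]$, and positive variables $L_n$ and $L$, with the following properties.
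\begin{enumerate}
\item Under $L_n\lR$, $(X^n,Z^n)$ is the working chain at $\theta_n$ started from $x_n$. Under $L\lR$, $(X,Y,Z)$ is the limit model started from $x$.
\item $(Z^n_0,Z^n_{m\kappa})=(Z_0,Z_m)$, and $X^n_{m\kappa}\to X_m$ in probability. Moreover $L_n\to L$ and $L_n\bS\to LM_m$ in $L^1(\lR)$.
\item If $\xi_n\to\xi$ in $L^1(\lR)$ and $\xi$ is a function of $(X,Y,Z)$, then
\[
 \lR[\xi_n\mid X^n]\to\lR[\xi\mid\cO_m]\quad\text{in }L^1(\lR).
\]
The same holds when $(Z_0,Z_m)$ is added to both conditionings.
\end{enumerate}
Apart from the assertion on $\bS$, this also holds for a chain on $2N$ states with a block diagonal generator formed from two parameter sequences.
\end{lemma}

\begin{proof}
\emph{Construction.} Let $Z$ have generator $Q$, and put $Z^n_j=Z_{j/\kappa}$. Independently of $Z$, take an array of standard normal variables $\zeta_j=\zeta_{n,j}$, independent within each row, and independent Wiener processes $W$ and $Y$. By the theorems of Donsker and Skorokhod, we may arrange that
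\[
 \Big(\sqrt h\sum_{j\le s\kappa}\zeta_j,\ \sqrt{h/2}\sum_{j\le s\kappa}(\zeta_j^2-1)\Big)\to(W_s,Y_s)
\]
almost surely, uniformly on $[0,m]$. If $Z^n_{j-1}$ and $Z^n_j$ have the same label $\lambda$, define $X^n_j$ by $\zeta_j(\lambda)=\zeta_j$, where
\[
 \zeta_j(\lambda):=\frac1{\sqrt h}\int_{X^n_{j-1}}^{X^n_j}\frac{dz}{\sigma(z,\bar\gamma_{\lambda,n})}.
\]
If the label changes from $\lambda$ to $\lambda'$, draw $X^n_j$ from the normal mixture in \eqref{eq:fik} with parameters $\bar\gamma_{\lambda,n}$ and $\bar\gamma_{\lambda',n}$, using further independent noise. Thus $X^n$ depends on $Z$ only through $g(Z)$.

Define a continuous process $X$ with $X_0=x$ by requiring
$\int_{X_s}^{X_{s'}}\sigma(z,\bar\gamma_\lambda)^{-1}dz=W_{s'}-W_s$ whenever the label equals $\lambda$ on $[s,s')$. Then $X^n_{\lfloor s\kappa\rfloor}\to X_s$ uniformly in probability, and $\cO_m=\sigma(W,Y,g(Z))$. Let $L_n$ be the density of the working law of $(X^n,Z^n)$ with respect to its $\lR$-law. Put
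\[
 L=\exp\Big\{\int_0^m\beta\,dW+\int_0^mu_Z\psi\,dY-\frac12\int_0^m(\beta^2+u_Z^2\psi^2)\,ds\Big\},
\]
with the coefficients evaluated along $(X,Z)$. Given $Z$, the integrands grow at most linearly in the running maximum of $|W|$. So Girsanov's theorem applies and gives (1), with $dw=dW-\beta\,ds$ and $dw'=dY-u_Z\psi\,ds$.

\emph{Proof of (2).} The factor of $L_n$ that comes from the transition probabilities of $Z^n$ tends to one, because $Q_n\to Q$ and $\kappa h\to1$. The number of switches is bounded in $n$. At a switch, the working and reference densities of $(X^n_j-X^n_{j-1})/\sqrt h$ converge locally uniformly to the same positive limit. So these factors also tend to one.

Consider a step that stays in regime $i$, and put $u_{i,n}=(\gamma_{i,n}-\bar\gamma_{g(i),n})/\sqrt h$. Let $R_j$ denote any function of $(X^n_{j-1},\zeta_j)$ bounded by $C(1+|X^n_{j-1}|+|\zeta_j|)^C$. Taylor's formula gives
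\begin{equation}\label{eq:resid}
 \varepsilon_i=\zeta_j-\sqrt h\,\big(\beta+u_{i,n}\psi\zeta_j/\sqrt2\big)+hR_j .
\end{equation}
Including the Jacobian, the logarithm of the ratio of the two densities of $X_j^n$ is
\begin{equation}\label{eq:steplr}
 \sqrt h\,\big\{\beta\zeta_j+u_{i,n}\psi(\zeta_j^2-1)/\sqrt2\big\}+hR_j .
\end{equation}
Its exponential has conditional mean one. We expand the exponential on the event $|\zeta_j|\le h^{-1/10}$, whose complement has probability $o(h)$ under both kernels. This shows that the term $R_j$ in \eqref{eq:steplr} has conditional mean $-\frac12(\beta^2+u_{i,n}^2\psi^2)+o(1)$, uniformly for bounded $X^n_{j-1}$. The centered terms $hR_j$ sum to $o_p(1)$. The leading terms sum in the limit to the stochastic integrals in $L$, as one sees by approximating the integrands by step functions. Hence $L_n\to L$ in probability, and in $L^1$ by Scheff\'e's lemma.

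At the same step, the $\alpha_i$-component of the score is $\sqrt h\,\varepsilon_i\partial_ab/\sigma$. The $\gamma_i$-component is $\sqrt{h/2}\,\psi(\varepsilon_i^2-1)+hR_j$, where the remainder is centered under the working law and so sums to $o_p(1)$. The $q_{ik}$-component is $-h+O(h^2)$. A switch from $i$ to $k$ contributes $1/q_{ik}+o(1)$ to the $q_{ik}$-component and $o_p(1)$ to the others. By \eqref{eq:resid}, $\bS\to M_m$ in probability. Lemma \ref{lem:reg} bounds $\lR[L_n|\bS|^4]$, so $L_n\bS\to LM_m$ in $L^1$.

\emph{Proof of (3).} We first recover the observations of the limit model from $X^n$. Divide $[0,m]$ into intervals $J$ of length $1/k$. Summing over the steps inside $J$, put
\[
 Y_n(J,\lambda)=\sqrt{h/2}\,\sum_j\{\zeta_j(\lambda)^2-1\}.
\]
Suppose that the label equals $\lambda_0$ throughout $J$. Then $Y_n(J,\lambda_0)$ converges to the increment of $Y$ over $J$. For $\lambda\ne\lambda_0$, since $\inf\partial_\gamma\sigma>0$, the differences $\zeta_j(\lambda)^2-\zeta_j^2$ all have the same sign and have modulus at least $c|\bar\gamma_{\lambda,n}-\bar\gamma_{\lambda_0,n}|\zeta_j^2$. Thus $|Y_n(J,\lambda)|\to\infty$ in probability.

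On each $J$, estimate the label by minimizing $|Y_n(J,\lambda)|$. Estimate the increment of $Y$ by the corresponding value, truncated at $\pm k^{-1/4}$. Let $n\to\infty$ and then $k\to\infty$. The number of intervals that contain a change of label stays bounded, and with probability tending to one no increment of $Y$ reaches the truncation level. So, for each $s$, the variables $X_s$, $Y_s$ and $g(Z_s)$ are limits in probability of functions of $X^n$. By a density argument, every integrable $\cO_m$-measurable variable $\eta$ is an $L^1$-limit of functions of $X^n$. Therefore $\lR[\eta\mid X^n]\to\eta$ in $L^1$.

Let $\mathcal H$ be generated by $g(Z)$, $W$, $Y$ and all the noise variables. It contains $\sigma(X^n)$. Since $W$, $Y$ and the noise are independent of $Z$, we have $\lR[\xi\mid\mathcal H]=\lR[\xi\mid\cO_m]=:\eta$. Hence $\lR[\xi\mid X^n]=\lR[\eta\mid X^n]\to\eta$, which proves (3). The argument is unchanged when $(Z_0,Z_m)$ is added to each $\sigma$-field.

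Outside the treatment of $\bS$, positivity of the rates was used only to ensure that $I+hQ_n$ and $e^{Q/\kappa}$ have the same zero entries. This is also true in the block diagonal case.
\end{proof}

Bayes' formula and the fourth moment bound in Lemma \ref{lem:reg} now give the following consequence. The conditional expectations of $\bS$ under the working law, given $X^n$ or given $(X^n,Z_0,Z_m)$, converge jointly in law, with their second moments, to the corresponding conditional expectations of $M_m$.

\subsection{Proof of Theorem \ref{thm:LAN}}

We first work under $\wP_{\theta_n}$, with any fixed law of $Z_0$. We may assume that $v_n\to v$.

\emph{Step 1: regimes revealed at sparse times.} Fix $m$, and reveal $Z_j$ at the multiples of $m\kappa$ and at $n$. The likelihood of this richer sample is a product over $K\sim T/m$ segments. Its score is a sum of martingale differences, $\bS^{(m)}=\sum_k\bar s_k$. By Lemma \ref{lem:reg}, these have bounded fourth moments, and the last segment, which may be incomplete, is negligible.

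Let $J_n(x,i)$ be the conditional covariance of $\bar s_k$ when the segment starts at $(x,i)$. It is bounded by a polynomial in $|x|$. By Lemma \ref{lem:window}, it converges locally uniformly to the continuous function
\[
 J(x,i)=\lE_{x,i}\big[\lE_{x,i}[M_m\mid\cO_m,Z_m]^{\otimes2}\big].
\]
Let $\hat\nu_n$ be the empirical measure of the starting points of the segments. Its expected moments are bounded, so these random measures are tight. Let $P_n$ be the transition kernel over one segment, and $P$ the time-$m$ kernel of $(X,Z)$ at $\theta$. For bounded continuous $\varphi$, the martingale law of large numbers gives $\hat\nu_n(\varphi-P_n\varphi)\to0$ in probability. Also $P_n\varphi\to P\varphi$ locally uniformly, by Lemma \ref{lem:window}. So every limit in law of $\hat\nu_n$ is almost surely $P$-invariant, and hence equals $\nu_\theta$.

It follows that $\hat\nu_n(J_n)\to\nu_\theta(J)$ in probability. The martingale central limit theorem gives
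\[
 T^{-1/2}\bS^{(m)}\law N(0,\cI_m),\qquad \cI_m:=\nu_\theta(J)/m\le\cI_c .
\]
Write $(1+\rho_k)^2$ for the likelihood ratio of segment $k$ between $\theta_n+D_n^{-1}v_n$ and $\theta_n$. By Lemma \ref{lem:reg}, $\rho_k-v_n^\top\bar s_k/(2\sqrt T)$ is $O(1/T)$ in $L^2$. The conditional mean of $2\rho_k+\rho_k^2$ is zero. Expanding $2\sum_k\log(1+\rho_k)$, we find that the likelihood ratio $\mathbb L^{(m)}_n$ of the richer sample satisfies
\begin{equation}\label{eq:LANm}
 \log\mathbb L^{(m)}_n=T^{-1/2}v^\top\bS^{(m)}-\tfrac12v^\top\cI_mv+o_p(1).
\end{equation}

\emph{Step 2: removing the revealed regimes.} Put $\Delta'_n=T^{-1/2}\wE[\bS\mid X]$. By Lemma \ref{lem:reveal}, with $C$ independent of $m$,
\begin{equation}\label{eq:close}
 \limsup_n\wP\big(|T^{-1/2}\bS^{(m)}-\Delta'_n|>\eta\big)\le\frac C{m\eta^2}\qquad(\eta>0).
\end{equation}
So the laws $N(0,\cI_m)$ form a Cauchy sequence in the Prokhorov metric. Hence $\cI_m$ has a limit $\cI$, and $\Delta'_n\law N(0,\cI)$.

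To identify $\cI$, apply Lemma \ref{lem:reveal} with $n'=m\kappa$ and $K=1$, and pass to the limit by Lemma \ref{lem:window}. For $X_0=x$ and any law of $Z_0$, this gives
\[
 \lE\big|\lE[M_m\mid\cO_m,Z_0,Z_m]-\lE[M_m\mid\cO_m]\big|^2\le C(1+|x|)^C .
\]
Integrating with respect to $\nu_\theta$ and dividing by $m$, we see that $\cI$ is the limit \eqref{eq:I}.

The likelihood ratio of the $X$-sample is $\mathbb L_n=\wE[\mathbb L^{(m)}_n\mid X]$. The variable $U_n=\exp(v^\top\Delta'_n-\frac12v^\top\cI v)$ is a function of $X$. Hence, for $B>0$,
\[
 \wE|\mathbb L_n-U_n\wedge B|\le1-\wE[\mathbb L^{(m)}_n\wedge B]+\wE\big|\mathbb L^{(m)}_n\wedge B-U_n\wedge B\big| .
\]
By \eqref{eq:LANm} and \eqref{eq:close}, the right side tends to zero when we let $n$, then $m$, then $B$ tend to infinity. Since $\log U_n$ is tight, $\log\mathbb L_n=\log U_n+o_p(1)$.

\emph{Step 3: return to the true model.} When $Z_0$ is uniform, $\Delta'_n=\Delta_n$. The working law with any other distribution of $Z_0$ is at most $N$ times the one with uniform $Z_0$, and $\bS^{(m)}$ does not depend on that distribution. So \eqref{eq:close} gives $\Delta'_n=\Delta_n+o_p(1)$ in general.

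By Lemma \ref{lem:TV}, at each of the two parameter values the ratio of the true density to the working density tends to one in probability. The two working laws are mutually contiguous, by Step 2. This transfers both the limit law of $\Delta_n$ and the expansion to $\mathbb P^n_{\theta_n}$, and proves \eqref{eq:LAN}. \qed

\subsection{Proof of Theorem \ref{thm:AN}}

\subsubsection{Identifiability}

\begin{lemma}\label{lem:id}
Suppose Assumption \ref{ass:id}. Consider a limit model with $\theta\in\Theta^\circ$, started from $X_0=x$ and $Z_0\sim\mu$.
\begin{enumerate}
\item If $\lE_{x,\mu}[\varphi(Z_s)\mid\cO_s]=0$ for all $s\in(0,1)$, then $\varphi=0$.
\item Consider a second limit model, with $\theta'\in\Theta$, the same labels and values $\bar\gamma_\lambda$, and initial condition $(x,\mu')$. If the two laws agree on $\cO_1$, then $(g',\alpha',u',q')=(g,\alpha,u,q)$ after a relabeling of the regimes.
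\item Let $\dot\mu\in\R^N$ and $v=(\dot\alpha,\dot u,\dot q)\in\R^d$. If the signed measure
$\dot\lP=\sum_i\dot\mu_i\lP_{x,i}+(v^\top M_1)\lP_{x,\mu}$ vanishes on $\cO_1$, then $\dot\mu=0$ and $v=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We probe the current regime with paths that move very quickly to a prescribed point. Fix $x'\in\R$ and a label $\lambda$, and let $\sigma$ and $e_a$ refer to $\bar\gamma_\lambda$. Put $\omega=\int_x^{x'}\sigma^{-1}$, $W_s=\int_x^{X_s}\sigma^{-1}$ and
\[
 F_t=\exp\Big(\frac{\omega W_t}t-\frac{\omega^2}{2t}\Big)\,
 I\big\{g(Z_s)=\lambda\text{ and }|W_s|\le|\omega|+1\text{ for all }s\le t\big\}.
\]
This variable is bounded and $\cO_t$-measurable. Let
\[
 E_i(x,x')=I_{\{g(i)=\lambda\}}\exp\int_x^{x'}\frac{\beta(z,\alpha_i,\bar\gamma_\lambda)}{\sigma(z)}\,dz
 =I_{\{g(i)=\lambda\}}\sqrt{\frac{\sigma(x)}{\sigma(x')}}\,\frac{e_{\alpha_i}(x')}{e_{\alpha_i}(x)} .
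\]
We claim that, as $t\downarrow0$,
\begin{equation}\label{eq:probe}
 \lE_{x,i}[F_t\varphi(Z_t)]\to\varphi(i)E_i(x,x'),\qquad
 \lE_{x,i}[F_t\,v^\top M_t]\to\dot\alpha_i^\top\partial_{\alpha_i}E_i(x,x').
\end{equation}

The $\gamma$-components of $M_t$ contribute zero, because $w'$ is independent of $(X,Z)$. For the rest, use the reference measure of Lemma \ref{lem:window} and integrate out $Y$. The exponential in $F_t$ gives $W$ the drift $\omega/t$. Under the tilted measure, the constraint on $W$ holds with probability tending to one, and $X_t\to x'$. Between two jumps of $Z$, It\^o's formula writes $\int\beta\,dW$ as an increment of $\int^{X}\beta/\sigma$ plus $O(t)$, and similarly for $\int\partial_a\beta\,dW$. So, on the event in $F_t$, the log-density and the remaining components of $M_t$ are bounded by $C(1+k)$, where $k$ is the number of jumps. Paths with $k\ge1$ therefore contribute $O(t)$, and paths with $k=0$ give \eqref{eq:probe}.

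Below we apply \eqref{eq:probe} after a time $s$, with $x$ replaced by $X_s$. It suffices to use rational $t$ and $x'$, so there is only one exceptional null set. Write $\pi_s(i)=\lP_{x,\mu}(Z_s=i\mid\cO_s)$. For $s>0$ its mean is positive.

(1) The Markov property and \eqref{eq:probe} give $\sum_i\pi_s(i)\varphi(i)E_i(X_s,x')=0$ for all $x'$ and $\lambda$. The $\alpha_i$ are distinct within each cluster. So Assumption \ref{ass:id} gives $\pi_s(i)\varphi(i)=0$, and hence $\varphi=0$.

(2) The conditional laws of the future observations given $\cO_s$ agree in the two models. By \eqref{eq:probe} and Assumption \ref{ass:id},
\[
 \sum_i\pi_s(i)\,\delta_{(g(i),\alpha_i)}=\sum_i\pi'_s(i)\,\delta_{(g'(i),\alpha'_i)} .
\]
The mean of the left side has $N$ distinct atoms. So, after a relabeling, $(g',\alpha')=(g,\alpha)$ and $\pi'_s=\pi_s$ for every $s\in(0,1)$.

Let $G$ be bounded and $\cO_s$-measurable. For $t\in[s,1)$, the expectations of $GI_{\{Z_t=k\}}$ and of $G(Y_t-Y_s)$ now agree in the two models. Their right derivatives at $t=s$ give
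\begin{equation}\label{eq:forward}
 \lE_{x,\mu}\big[G\,(Q-Q')_{Z_sk}\big]=0,\qquad
 \lE_{x,\mu}\big[G\,\psi(X_s,\gamma_{Z_s})(u-u')_{Z_s}\big]=0 .
\end{equation}
The factor $\psi(X_s,\gamma_{Z_s})$ is positive and $\cO_s$-measurable. Part (1) gives $Q'=Q$ and $u'=u$.

(3) In this part, let $\dot\pi_s(i)$ and $\pi_s(i)$ be the densities on $\cO_s$ of $\dot\lP(\,\cdot\,;Z_s=i)$ and $\lP_{x,\mu}(\,\cdot\,;Z_s=i)$ with respect to $\sum_k\lP_{x,k}$. Since $M$ is a martingale additive functional, the Markov property and \eqref{eq:probe} give
\[
 \sum_i\big\{\dot\pi_s(i)E_i(X_s,x')+\pi_s(i)\,\dot\alpha_i^\top\partial_{\alpha_i}E_i(X_s,x')\big\}=0,\qquad s\in[0,1).
\]
By Assumption \ref{ass:id}, $\pi_s(i)\dot\alpha_i=0$ and $\dot\pi_s(i)=0$. Taking $s>0$ gives $\dot\alpha=0$, and taking $s=0$ gives $\dot\mu=0$.

For $G$ as above, $\dot\lP$ therefore integrates both $GI_{\{Z_t=k\}}$ and $G(Y_t-Y_s)$ to zero. Because $\dot\pi_s=0$, only the increment $v^\top(M_t-M_s)$ contributes to these integrals. Let $\dot Q$ have off-diagonal entries $\dot q$ and zero row sums. As $r\downarrow0$,
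\[
 r^{-1}\lE_{y,i}[I_{\{Z_r=k\}}v^\top M_r]\to\dot Q_{ik},\qquad
 r^{-1}\lE_{y,i}[Y_r\,v^\top M_r]\to\psi(y,\gamma_i)\dot u_i ,
\]
boundedly in $y$. So \eqref{eq:forward} holds with $\dot Q$ and $\dot u$ in place of the differences. Part (1) gives $\dot q=0$ and $\dot u=0$.
\end{proof}

\subsubsection{Consistency and rate}

Let $\varrho(\theta,\theta')$ be the minimum of $|\vartheta-\vartheta'|$ over all relabelings of $\theta'$. Let $p_{\theta,x,\mu}$ be the working density of $(X_1,\dots,X_\kappa)$ when $X_0=x$ and $Z_0\sim\mu$. It is linear in $\mu$.

\begin{lemma}\label{lem:sep}
Suppose Assumption \ref{ass:id}, and let $\mathcal K\subset\Theta^\circ$ be compact. For large $n$, all $\theta\in\mathcal K$ and all $\theta'\in\Theta$, and with $Z_0$ uniform,
\begin{equation}\label{eq:aff}
 \wE_\theta\exp\tfrac12\{\Hn(\theta')-\Hn(\theta)\}\le C\exp\big\{-cT\,(1\wedge\varrho(\theta,\theta'))^2\big\}.
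\end{equation}
\end{lemma}

\begin{proof}
Put $\delta=1\wedge\varrho(\theta,\theta')$. We first show that for each $R$ there is $c_R>0$ such that, for small $h$,
\begin{equation}\label{eq:sep}
 \|p_{\theta',x,\mu'}-p_{\theta,x,\mu}\|_1\ge c_R\,\delta
 \qquad\text{for all }|x|\le R\text{ and all laws }\mu,\mu' .
\end{equation}
Otherwise there are sequences, with $h\to0$ and $\delta_n>0$, along which the left side is $o(\delta_n)$. Passing to a subsequence, we may assume that $\theta_n$, $\theta'_n$, $x_n$, $\mu_n$, $\mu'_n$ and $\delta_n$ converge, and that the $2N$ volatility parameters have a joint profile.

Suppose that $\lim\delta_n>0$. Apply Lemma \ref{lem:window} to the chain on $2N$ states with uniform $Z_0$, taking $\xi_n=2NL_n\cdot(\mu_n,-\mu'_n)_{Z_0}$. It shows that the left side of \eqref{eq:sep} converges to the total variation norm on $\cO_1$ of the difference of the two limit laws. So these laws agree. Lemma \ref{lem:id}(2) then gives $\delta_n\to0$, a contradiction.

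Suppose that $\delta_n\to0$, and relabel so that $\delta_n=|\vartheta'_n-\vartheta_n|$. By Lemma \ref{lem:reg}, in $L^1$,
\[
 p_{\theta'_n,x_n,\mu'_n}-p_{\theta_n,x_n,\mu_n}
 =p_{\theta_n,x_n,\mu'_n-\mu_n}+(\vartheta'_n-\vartheta_n)^\top\partial p_{\theta_n,x_n,\mu'_n}+O(\delta_n^2).
\]
Divide by $r_n=\delta_n+|\mu'_n-\mu_n|$. Along a subsequence, $(\mu'_n-\mu_n,\vartheta'_n-\vartheta_n)/r_n$ tends to some $(\dot\mu,v)\ne0$. By Lemma \ref{lem:window}, the corresponding measure $\dot\lP$, formed with the initial law $\lim\mu'_n$, vanishes on $\cO_1$. This contradicts Lemma \ref{lem:id}(3), and proves \eqref{eq:sep}.

By Lemma \ref{lem:TV}, $\wE X_\kappa^2\le a_0x^2+C_0$ with $a_0<1$. Choose $R$ so that $(1-a_0)R^2/2\ge C_0+1$. Abbreviate the two densities in \eqref{eq:sep} by $p$ and $p'$. By \eqref{eq:sep}, $\int\sqrt{pp'}\le1-c_0\delta^2$ for $|x|\le R$. Put
\[
 \eta=\min\Big\{\frac{c_0}{C_0+1},\frac{1-a_0}2\Big\},\qquad \mathcal V(x)=1+\eta\delta^2x^2 .
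\]
Since $\sqrt{pp'}\le(p+p')/2$, for all $x$, $\mu$ and $\mu'$ we have
\[
 \int\sqrt{pp'}\,\mathcal V(X_\kappa)\le1-c_0\delta^2I_{\{|x|\le R\}}+\eta\delta^2(a_0x^2+C_0)\le(1-\eta\delta^2)\mathcal V(x).
\]
Given the past of $X$, the next unit block has densities of this form under $\theta$ and $\theta'$, with $\mu$ and $\mu'$ the two filters. Iterating over the $\lfloor n/\kappa\rfloor$ complete unit blocks gives \eqref{eq:aff}.
\end{proof}

We work under $\wP_{\theta_n}$ with uniform $Z_0$. As in Step 3 of the proof of Theorem \ref{thm:LAN}, $O_p$ and $o_p$ statements then transfer to $\mathbb P^n_{\theta_n}$. For $v$ in the box $D_n(\Theta-\theta_n)$, put
\[
 \mathbb Z_n(v)=\exp\{\Hn(\theta_n+D_n^{-1}v)-\Hn(\theta_n)\},\qquad z_n=\mathbb Z_n^{1/r},\qquad r=2d .
\]
A change of measure and Lemma \ref{lem:reg} give
\begin{equation}\label{eq:sob}
 \wE z_n(v)^r=1,\qquad \wE|\nabla z_n(v)|^r\le C .
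\end{equation}

Divide the box into at most $Cn^{d/2}$ cells with side lengths in $[1/2,1]$. Consider one cell, and let $\mathcal A\in(0,1]$ bound $\wE\mathbb Z_n^{1/2}$ on it. Divide the cell into $k^d$ congruent pieces, where $k=\lceil\mathcal A^{-1/r}\rceil$. By Morrey's inequality and \eqref{eq:sob}, the oscillation of $z_n$ on a piece has $r$th moment at most $Ck^{-r}$. At the center of a piece, $\wP(z_n\ge1/2)\le C\mathcal A$. Hence
\[
 \wP\Big(\sup_{\text{cell}}\mathbb Z_n\ge1\Big)\le Ck^d(\mathcal A+k^{-r})\le C\mathcal A^{1/2}.
\]

Let $\mathcal U_n$ be the set of $v$ for which $\sqrt T\varrho(\theta_n,\theta_n+D_n^{-1}v)=|v|$. Every parameter has a relabeling that corresponds to a point of $\mathcal U_n$. The function $v\mapsto\sqrt T\varrho$ is $1$-Lipschitz. So \eqref{eq:aff} and a sum over cells give
\begin{equation}\label{eq:tail}
 \wP\Big(\sup_{v\in\mathcal U_n,\,|v|\ge B}\mathbb Z_n(v)\ge1\Big)\le Ce^{-cB^2}+Cn^{d/2}e^{-cT}.
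\end{equation}
The last term tends to zero, because $T/\log n\to\infty$. Since $\mathbb Z_n(0)=1$, some labeling of $\hat\theta_n$ satisfies $D_n(\hat\theta_n-\theta_n)=O_p(1)$. The regimes of $\theta$ are distinct, so with probability tending to one this is the closest labeling.

\subsubsection{Asymptotic normality}

Step 2 of the proof of Theorem \ref{thm:LAN} gives, for each $v$,
\begin{equation}\label{eq:quad}
 \log\mathbb Z_n(v)=v^\top\Delta_n-\tfrac12v^\top\cI v+o_p(1).
\end{equation}
By \eqref{eq:sob} and Morrey's inequality, $z_n$ is tight in the space of continuous functions on any ball. So \eqref{eq:quad} holds uniformly on bounded sets.

The variables $\mathbb Z_n(v)^{1/2}$ are bounded in $L^2$, so their means converge to $\exp(-v^\top\cI v/8)$. Each fixed $v$ lies in $\mathcal U_n$ for large $n$. Hence \eqref{eq:aff} bounds this limit by $Ce^{-c|v|^2}$, and $\cI$ is positive definite. Since $D_n(\hat\theta_n-\theta_n)$ is tight and maximizes $\mathbb Z_n$, it equals $\cI^{-1}\Delta_n+o_p(1)$. Its limit law follows from Theorem \ref{thm:LAN}. \qed

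\subsection{Proof of Corollary \ref{cor:unif}}

Every sequence in $\mathcal K$ has a subsequence with a profile, and the preceding proofs apply along subsequences. So it suffices to treat a sequence with a profile. The locally uniform expansion \eqref{eq:quad} gives $\hat\cI_n\to\cI$ in probability, and
\[
 2\{\Hn(\hat\theta_n)-\Hn(\theta_n)\}=\Delta_n^\top\cI^{-1}\Delta_n+o_p(1).
\]
This proves the first two assertions.

Both sets $\Theta_0$ are invariant under relabeling. If $\theta_n\in\Theta_0$, then \eqref{eq:tail} also localizes the maximizer over $\Theta_0$. On bounded sets, $D_n(\Theta_0-\theta_n)$ eventually coincides with a fixed linear subspace $\mathcal N$, of codimension $N-1$ or $(N-1)p$. By \eqref{eq:quad}, the test statistic is the squared distance from $\cI^{-1/2}\Delta_n$ to $\cI^{1/2}\mathcal N$, up to $o_p(1)$. The stated limits follow. \qed

\subsection{Proof of Theorem \ref{thm:info}}

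We take the limit model stationary. By \eqref{eq:I},
\begin{equation}\label{eq:missing}
 \cI_c-\cI=\lim_m\frac1m\lE\Cov(M_m\mid\cO_m)\ \ge\ \lE\Cov(M_1\mid\cO_1,Z_0,Z_1).
\end{equation}
For the inequality, condition also on $Z_0,Z_1,\dots,Z_m$. This makes the unit time segments conditionally independent.

(1) If $i$ is alone in its cluster, then $I_{\{Z_s=i\}}$ is observed, and $M^{\gamma_i}_m$ is $\cO_m$-measurable. If all clusters are singletons, the whole of $M_m$ is $\cO_m$-measurable. This proves the two equalities.

Suppose that $i$ shares its cluster. Use the equivalent reference measure of Lemma \ref{lem:window}. Let $Z'$ be a conditionally independent copy of $Z$ given $(g(Z),Z_0,Z_1)$, with $(Z,Z')$ independent of $(W,Y)$. If $M^{\gamma_i}_1$ were determined by $(\cO_1,Z_0,Z_1)$, then
\[
 \int_0^1\big(I_{\{Z_s=i\}}-I_{\{Z'_s=i\}}\big)\,\psi(X_s,\gamma_i)\,\big(dY_s-u_i\psi(X_s,\gamma_i)\,ds\big)
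\]
would vanish almost surely. Given $(Z,Z',W)$, however, this variable is Gaussian. Its variance is positive with positive probability, because the rates within the cluster are positive. So \eqref{eq:missing} gives $\cI_{\gamma_i\gamma_i}<(\cI_c)_{\gamma_i\gamma_i}$.

(2) If $u=0$, then $Y=w'$ is independent of $(X,Z)$. Let $\Pi^m_s(i)$ be the conditional probability of $Z_s=i$ given $X$ and $g(Z)$ on $[0,m]$. Then
\[
 \lE[M^{\gamma_i}_m\mid\cO_m]=\int_0^m\Pi^m_s(i)\,\psi(X_s,\gamma_i)\,dw'_s ,
\]
where the integrand is independent of $w'$. The conditional expectations of the other components of $M_m$ are functions of $(X,g(Z))$, so they are orthogonal to this integral. The formula follows from the isometry, stationarity and martingale convergence. \qed

\subsection{Proof of Proposition \ref{prop:OU}}

There is one cluster, $u_1-u_2=u_*$ and $\psi^2=2/\bar\gamma^2$. Put $A_m=\int_0^mI_{\{Z_s=1\}}ds$, and write $\equiv$ for equality up to an $\cO_m$-measurable term. By \eqref{eq:model} and \eqref{eq:Y},
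\begin{gather*}
 v_\gamma^\top M_m=\psi w'_m\equiv-\frac{2u_*}{\bar\gamma^2}A_m,\qquad
 v_\alpha^\top M_m=\frac{w_m}{\bar\gamma}\equiv-\frac\delta{\bar\gamma^2}A_m,\\
 v_q^\top M_m\equiv K_{12}(m)-K_{21}(m)-(q_{12}+q_{21})A_m .
\end{gather*}
The difference of the two counts is at most one in modulus, and $\cI_c$ is block diagonal. So the equality in \eqref{eq:missing} shows that $V$ exists and gives both formulas.

Given $(\cO_1,Z_0,Z_1)$, the law of $Z$ on $[0,1]$ is equivalent to the bridge law of the chain, under which $A_1$ is not constant. The inequality in \eqref{eq:missing}, applied to $v_\alpha$, therefore gives $V>0$. \qed

\end{document}
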